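# The cost of properness in semi-parametric estimation of the conditional mean residual life function

Claude

*Autonomous unpublished manuscript*

**Abstract** A proper mean residual life (MRL) function cannot fall faster than age advances. Semi-parametric MRL models satisfy this constraint only on a parameter set that depends on the unknown baseline. We determine how much accuracy the constraint can cost. Age ranges over a bounded interval and the $q$ covariates over a box, the true MRL function is bounded away from zero and infinity with a bounded hazard, and error is measured in the supremum norm. Suppose that a model fits the truth to within $\epsilon\le1$ when the constraint is ignored. For the additive and proportional models with constant coefficients, the worst-case distance to a proper member of the model is of order $\epsilon$. With time-dependent coefficients, the exact order is $\epsilon\min\{q,1+\log(1/\epsilon)\}$ for the additive model and, for fixed $q$, $\epsilon^{2/3}$ for the proportional model. With one covariate, a time-dependent coefficient and a smooth increasing link $g$, the cost is linear if and only if $1/g'$ is concave over the range considered. Minimax rates follow for one covariate and independent censoring with sufficient follow-up. When the time-dependent proportional model holds to within $n^{-1/2}$, the rate $n^{-1/2}$ is attained by a proper estimator, and also by an estimator of the model's form. The best rate for an estimator with both properties is $n^{-1/3}$.

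**Keywords** Link function · Mean residual life · Minimax lower bound · Model misspecification · Right censoring · Time-dependent coefficients

## 1 Introduction

Life expectancy is among the easiest summaries of survival to explain to a patient, and it can be updated at every visit. For a positive survival time $T$ with covariates $Z$, the updated value is the conditional mean residual life (MRL) function

$$m(t|z)=E[T-t\mid T>t,Z=z].$$

When $m$ is positive and absolutely continuous in $t$, it determines the hazard and survival functions through

$$\lambda(t|z)=\frac{1+\partial_tm(t|z)}{m(t|z)},\qquad S(t|z)=\exp\Big\{-\int_0^t\lambda(u|z)\,du\Big\}.\tag{1}$$

Not every positive function is an MRL function. The characterization of Hall and Wellner (1981), with the labels used by McLain and Ghosh (2011), requires for each $z$ that:

(a) $m$ is nonnegative;

(b) the expected age at death, $m(t|z)+t$, never decreases with $t$;

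(c) $m$ stays at zero once it gets there, and $1/m$ has infinite integral if it never does;

(d) $m$ is right continuous with left limits, and its jumps are upward.

We call such a function *proper*. Condition (b) is the difficult one for regression, because it ties together different ages at every covariate value.

The best known regression models are the proportional model (Oakes and Dasu 1990; Chen and Cheng 2005) and the additive model (Chen and Cheng 2006). Sun and Zhang (2009) allowed a general link, and Sun et al (2012) allowed coefficients that vary with time. Das and Nanda (2017) list conditions that a time-dependent additive effect must satisfy. McLain and Ghosh (2011) explained how the proportional and additive models, including a time-dependent version, conflict with (a) and (b). They proposed nonparametric estimators that are proper by construction, and posed the construction of a proper semi-parametric estimator as an open problem.

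In this paper we ask how accurate any solution to that problem can be. A regression model is seldom exactly true. One would hope that if it fits to within $\epsilon$, then some proper member fits to within a constant multiple of $\epsilon$. We show that this holds for the two classical models and fails for the proportional model with a single time-dependent coefficient. We obtain matching upper and lower bounds for the time-dependent additive model in every dimension, and for the proportional model in each fixed dimension. With one covariate we characterize the links for which the cost is linear.

Earlier work on shape constraints often finds that they cost nothing. Kochar et al (2000) obtain monotonicity of an MRL estimate with no first-order loss when the true function is strictly monotone. Chernozhukov et al (2009) show that rearranging an estimate of a monotone function never increases its error. Applied separately at each $z$, however, such operations need not preserve the regression form. Lu et al (2023) retain the form of the additive hazards model while imposing nonnegativity over a box of covariates, and report a larger bias in simulations. The closest theoretical precedent we know is due to Lorentz and Zeller (1969): monotone polynomial approximation can be worse than unconstrained approximation by an unbounded factor. Their obstruction comes from restricting the form of the function in the monotone variable, whereas here the dependence on age is free. We are not aware of earlier bounds on this loss for MRL models.

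Section 2 defines the cost of properness and treats constant coefficients. Section 3 contains the main results, for time-dependent coefficients, and Sect. 4 derives minimax rates with censored data. Two extremal examples are given in Sect. 5, followed by a discussion in Sect. 6. The appendix contains the regularity conditions and the proofs.

## 2 Semi-parametric models and the cost of properness

We consider ages $0\le t\le\tau<\infty$ and covariates in $\mathcal Z=[0,1]^q$. The supremum norm is written $\|\cdot\|$, and $\operatorname{dist}$ is the corresponding distance to a set. A function on $[0,\tau]\times\mathcal Z$ is called proper if it has a proper extension to all ages. Any positive function that is continuous in $t$ and satisfies (b) qualifies, since it can be held constant after $\tau$.

Let $g$ be a positive link with three continuous derivatives and $g'>0$. Let $\mathcal S$ consist of the functions

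$$g\{\eta(t,z)\},\qquad\eta(t,z)=\gamma_0(t)+\gamma(t)^Tz,\tag{2}$$

with no regularity imposed on the coefficients. We call $\eta$ the predictor. Let $\mathcal S_0$ be the subclass with constant $\gamma$, which is the model of Sun and Zhang (2009). The proper members of these classes form $\mathcal S^+$ and $\mathcal S_0^+$. The additive and proportional models have $g(x)=x$ and $g(x)=e^x$, respectively.

Throughout, $f=1/g'$. For a predictor that is absolutely continuous in $t$, condition (b) reads

$$\partial_t\eta(t,z)\ge-f\{\eta(t,z)\}.\tag{3}$$

The true MRL function need not have the form (2). Fix a compact interval $I$ in the domain of $g$ and a number $K\ge2$. For $0\le\kappa\le1$, let $\mathcal M_\kappa$ contain the functions with values in $g(I)$ that are Lipschitz in $t$ and satisfy

$$\kappa\le1+\partial_tm(t|z)\le K.$$

By (1), the middle term is $\lambda m$. Thus $\kappa$ is a dimensionless lower bound on the hazard, and for $\kappa=0$ the left inequality is just (b). For $0<\epsilon\le1$, define the *cost of properness*

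$$\omega(\epsilon,\kappa)=\sup\{\operatorname{dist}(m,\mathcal S^+):m\in\mathcal M_\kappa,\ \operatorname{dist}(m,\mathcal S)\le\epsilon\}.\tag{4}$$

Define $\omega_0$ in the same way from $\mathcal S_0$ and $\mathcal S_0^+$. No estimator with values in $\mathcal S^+$ can have worst-case error below (4), whatever the sample size or censoring mechanism.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $g,I,K$ and $\tau$, but never on $q,\epsilon$ or $\kappa$. The symbol $\asymp$ means equality up to such constants.

Our lower bounds compare two ways of measuring a violation of (b). Let $m^*\in\mathcal S$ be Lipschitz in $t$, and put $H=1+\partial_tm^*$. The largest shortfall accumulated at a fixed covariate value is

$$A=\sup_{z,\ s\le t}\int_s^t\{\kappa-H(u,z)\}\,du.$$

Now let the covariate move. For $0\le t_0<\dots<t_N\le\tau$ and $\zeta_1,\dots,\zeta_N\in\mathcal Z$, put

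$$G=-\sum_{i=1}^N\int_{t_{i-1}}^{t_i}H(u,\zeta_i)\,du,\qquad V=\sum_{i=1}^{N-1}|\zeta_{i+1}-\zeta_i|_\infty.$$

We call $V$ the variation of the path $\zeta$.

**Lemma 1** *(Moving covariate) Assume (A0) and (A1) of the appendix. Suppose that $H\le2$, that $V\le2$, and that the predictor of $m^*$ lies in a fixed compact interval $I_1$ inside the interior of $I$. Then, with constants that may also depend on $I_1$:*

*(I) $\operatorname{dist}(m^*,\mathcal S^+)\ge c\min(G,1)$.*

*(II) There is $c_0>0$ such that $A\le c_0\epsilon$ implies $\omega(\epsilon,\kappa)\ge c\min(G,1)$. If $m^*\in\mathcal S_0$, the same holds for $\omega_0$.*

Thus a nonparametric correction of $m^*$ need only pay for the violation at each fixed $z$. A correction within the model must also pay for violations collected along moving paths. For the classical models this makes no difference to the order of the error.

**Theorem 1** *(Constant coefficients) Assume (A0) and (A1).*

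*(I) If $g$ is convex or concave on its domain, then $\omega_0(\epsilon,\kappa)\asymp\epsilon$.*

*(II) If $f'(x_0)=0$ and $f''(x_0)>0$ at an interior point $x_0$ of $I$, then $\omega_0(\epsilon,0)\ge c\epsilon^{2/3}$.*

Part (I) covers the additive and proportional models with any number of covariates. Part (II) applies to the logistic link when its inflection point is interior to $I$.

## 3 Models with time-dependent coefficients

Write

$$\psi(\epsilon,\kappa)=\min\{\epsilon\kappa^{-1/2},\epsilon^{2/3}\},\qquad\Lambda=\min\Big\{q,\ 1+\log\frac1{\max(\epsilon,\kappa)}\Big\},$$

with $\psi(\epsilon,0)=\epsilon^{2/3}$.

**Theorem 2** *(Dependence on the link) Assume (A0) and (A1).*

*(I) If $q=1$ and $1/g'$ is concave on $I$, then $\omega(\epsilon,\kappa)\asymp\epsilon$.*

*(II) If $1/g'$ is not concave on $I$, then $\omega(\epsilon,\kappa)\ge c\,\psi(\epsilon,\kappa)$ for every $q$.*

*(III) If $1/g'$ is convex on $I$, then $\omega(\epsilon,\kappa)\le C\psi(\Lambda\epsilon,\kappa)$ for every $q$.*

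*(IV) In all cases, $\omega(\epsilon,\kappa)\le C\epsilon^{1/2}$.*

For one covariate and $\kappa=0$, the cost is therefore linear exactly when $1/g'$ is concave on $I$, and is otherwise at least of order $\epsilon^{2/3}$. Since $\Lambda\le q$, parts (II) and (III) match for each fixed $q$ whenever $1/g'$ is convex and not affine.

The dichotomy can be seen in (3), whose left side is affine in $z$. If $f$ is concave, it suffices to check the two ends of the covariate interval. Otherwise the two sides can touch at an interior point, and that point can move with age.

For the Box–Cox links $g(x)=(1+rx)^{1/r}$, the sign of $f''$ is the sign of $1-r$. With one covariate, the cost is of order $\epsilon$ for $r\ge1$ and of order $\psi(\epsilon,\kappa)$ for $r<1$. The additive model, $r=1$, lies on the boundary, and the proportional model, $r=0$, is on the costly side. So is the link $\log(1+e^x)$, which might be used to keep an approximately additive model positive. This last difficulty cannot be avoided by a better choice of link.

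**Corollary 1** *(Links that guarantee positivity) If $g:\mathbb R\to(0,\infty)$ has three continuous derivatives and $g'>0$, then $\omega(\epsilon,0)\ge c\epsilon^{2/3}$ for some compact interval $I$.*

Indeed, a positive concave function on $\mathbb R$ is constant. If $1/g'$ were concave on every compact interval, then $g$ would be affine and would take negative values.

For the additive model, the cost comes instead from the number of covariates.

**Theorem 3** *(Dependence on the dimension) Under (A0) and (A1) with $g(x)=x$,*

$$\omega(\epsilon,\kappa)\asymp\epsilon\min\Big\{q,\ 1+\log\frac1{\max(\epsilon,\kappa)}\Big\},$$

*with constants that do not depend on $q$.*

## 4 Estimation with censored data

Let $q=1$ and let $W$ be a censoring time independent of $(T,Z)$. We observe $n$ independent copies of $Z$, $X=\min(T,W)$ and the indicator of $\{T\le W\}$. Condition (A2) of the appendix requires a covariate density bounded away from zero and infinity, a bounded lifetime, and a positive probability of complete follow-up.

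Let $\mathcal P(\epsilon,\kappa)$ be the set of such distributions whose MRL function belongs to $\mathcal M_\kappa$ and lies within $\epsilon$ of $\mathcal S$. For a class $\mathcal A$ of functions, define

$$\mathcal R_n(\mathcal A)=\inf_{\hat m}\ \sup_{\mathcal P(\epsilon,\kappa)}E\|\hat m-m\|,$$

where the infimum is over estimators with values in $\mathcal A$. Let $\mathcal F$ be the class of all proper functions, so that $\mathcal S^+=\mathcal S\cap\mathcal F$.

**Theorem 4** *(Minimax rates) Assume (A0)–(A2). Uniformly in $n$, $\epsilon$ and $\kappa$, with constants that may also depend on the distributions of $Z$ and $W$,*

$$\mathcal R_n(\mathcal S)\asymp\mathcal R_n(\mathcal F)\asymp n^{-1/2}+\epsilon,$$

*and*

$$\mathcal R_n(\mathcal S^+)\asymp\begin{cases}n^{-1/2}+\epsilon&\text{if }1/g'\text{ is concave on }I,\\ n^{-1/2}+\psi(\epsilon,\kappa)&\text{if }1/g'\text{ is convex and not affine on }I.\end{cases}$$

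Take the proportional link with $\kappa=0$ and $\epsilon=n^{-1/2}$. Either properness or the regression form can then be had at the parametric rate. Requiring both reduces the best possible rate to $n^{-1/3}$.

## 5 Examples

### 5.1 A proportional model with one covariate

For $0\le t\le\log2$ and $0\le z\le1$, let

$$m^*_\delta(t|z)=(1+\delta)\exp\{1-(1+z)e^t/2\}.$$

This has the form (2) with $g=\exp$. Writing $y=(1+z)e^t/2$, we find

$$H=1-(1+\delta)ye^{1-y}.$$

The function $ye^{1-y}$ has a nondegenerate maximum of one at $y=1$, so $m_0^*$ is proper.

Let $\delta>0$ be small and take $\kappa=0$. At each fixed $z$ we have $H\ge-\delta$, and $H$ is negative for a time of order at most $\delta^{1/2}$. Hence $A=O(\delta^{3/2})$, and the correction (7) below gives a proper function within that distance. Along the path $z=2e^{-t}-1$, however, $H=-\delta$ at every age. Fine partitions make $G$ arbitrarily close to $\delta\log2$. By Lemma 1, every proper proportional model, with arbitrary time-dependent coefficients, is at distance at least $c\delta$ from $m^*_\delta$.

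### 5.2 An additive model with many covariates

Fix $1\le p\le q$ and $\theta>0$. Put $N=2^p-1$, $t_i=ip\theta$ and $\ell=t_N$, with $\theta$ small enough that $\ell\le\tau$. For $1\le i\le N$, define $j(i)$ by requiring $i$ to be an odd multiple of $2^{j(i)-1}$, and let

$$w_i(z)=2\sum_{j<j(i)}z_j-z_{j(i)}.$$

Set $H=w_i/p$ on $(t_{i-1},t_i]$ and $H=1$ after $\ell$. With $m_c$ the midpoint of $I$, let

$$m^*(t|z)=m_c+\int_0^t\{H(u,z)-1\}\,du.$$

This function is affine in $z$. It satisfies $-1\le H\le2$ and stays within $2\ell$ of $m_c$.

Sum the $w_i$ over a run of consecutive indices. The coefficient of $z_j$ is twice the number of even multiples of $2^{j-1}$ in the run, minus the number of odd multiples. The two kinds alternate. The coefficient is therefore negative only if the run contains one odd multiple and no even one. It then equals $-1$, and $j$ is the largest value of $j(i)$ in the run. This can happen for only one $j$, so the sum is at least $-1$ on $\mathcal Z$. Since $H$ is constant between the $t_i$, it follows that $\int_s^tH(u,z)\,du\ge-\theta$ for all $s\le t$.

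Now consider the path with coordinates

$$\zeta_{ij}=2^{1-p}\operatorname{dist}(i,2^j\mathbb Z)\quad(j\le p),\qquad\zeta_{ij}=0\quad(j>p).$$

It lies in $\mathcal Z$, has $V\le2$, and satisfies $w_i(\zeta_i)=-2^{j(i)-p}$. Exactly $2^{p-j}$ indices have $j(i)=j$. We conclude that

$$A\le\theta+\kappa\ell,\qquad G=p\theta.\tag{5}$$

Each covariate acts on its own time scale and contributes $\theta$ to the violation along the path.

## 6 Discussion

The limitations identified by McLain and Ghosh (2011) have different consequences in different models. They suggested inspecting the covariate derivatives of $m$ and $\log m$ to judge whether an additive or proportional model is suitable. Theorem 1 supports this kind of check: if a function in $\mathcal M_\kappa$ is close to either constant-coefficient form, then a proper member of that model is comparably close. Theorems 2 and 3 show that the same inference can fail once the coefficients vary with age. Nonparametric estimators are not subject to this loss, because they are not confined to $\mathcal S$.

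These are worst-case statements about approximate models, and we have not optimized the constants. There is no approximation cost when the model is exactly true. In a fixed dimension, a large inflation of the error in the additive or proportional model also requires the hazard to be small somewhere, as the dependence on $\kappa$ shows.

Some questions remain. If $1/g'$ is neither convex nor concave, we have only $c\epsilon^{2/3}\le\omega(\epsilon,0)\le C\epsilon^{1/2}$. We have not determined the exact order for strictly concave $1/g'$ with several covariates, or whether the factor $\Lambda$ is needed for the proportional link. The upper bounds of Theorem 4 use censoring that is independent of the covariate, while the lower bounds on $\omega$ apply under any sampling scheme.

## Appendix

The results use the following conditions.

(A0) The link $g$ maps an open interval $\mathcal D$ into $(0,\infty)$, has three continuous derivatives, and satisfies $g'>0$. The interval $I\subset\mathcal D$ is compact, with length $|I|>0$.

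(A1) The class $\mathcal M_\kappa$ consists of the measurable functions $m:[0,\tau]\times\mathcal Z\to g(I)$ such that, for all $z$ and $s<t$,

$$\kappa(t-s)\le m(t|z)+t-m(s|z)-s\le K(t-s).$$

Here $0\le\kappa\le1$, and $K\ge2$ is fixed.

(A2) We have $q=1$, and $Z$ has a fixed density on $[0,1]$ that is bounded away from zero and infinity. The lifetime satisfies $0<T\le\tau^*$, where $\tau^*=\tau+2\max g(I)$. The censoring time $W$ is independent of $(T,Z)$ and has a fixed distribution with $\Pr(W>\tau^*)>0$.

Fix a compact interval $J\subset\mathcal D$ whose interior contains $I$. Let $L\ge1$ be a Lipschitz constant for $f$ on $J$. Put $f_0=\min_If$ and $M=\max_I|f''|$, and let $m_c$ be the midpoint of $g(I)$.

Constant functions are proper, so $\omega$ and $\omega_0$ are bounded. An upper bound therefore needs proof only when the asserted bound is small. All our upper bounds are attained by continuous functions.

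For $m\in\mathcal M_\kappa$, write $\xi=g^{-1}(m)$. This function is $C$-Lipschitz in $t$ and satisfies, almost everywhere in $t$,

$$\partial_t\xi\ge-f(\xi)+\kappa f_0.\tag{6}$$

If $\operatorname{dist}(m,\mathcal S)\le\epsilon$ and $\epsilon$ is small, some predictor is within $C\epsilon$ of $\xi$. Shrink it toward the midpoint of $I$ by a factor $1-O(\epsilon)$. This gives a predictor $\eta$ with values in $I$ and $\|\eta-\xi\|\le\epsilon_1$, where $\epsilon_1$ is a fixed multiple of $\epsilon$. The same construction works within $\mathcal S_0$. We use this $\eta$ in all the upper bounds.

*Proof of Lemma 1* For (I), take $\tilde m=g(\tilde\eta)\in\mathcal S^+$ and write $m^*=g(\eta^*)$. Put $D=\tilde m-m^*$ and $\rho=\|D\|$. We may assume that $\rho$ is small. Then $\tilde\eta$ takes values in $I$ and $\|\tilde\eta-\eta^*\|\le C\rho$.

The $\ell_1$ norm of the slope of an affine function equals its oscillation on $\mathcal Z$. Hence $|\tilde\gamma-\gamma^*|_1\le C\rho$ and $|\gamma^*|_1\le|I|$, which gives

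$$|\nabla_zD|_1=|g'(\tilde\eta)\tilde\gamma-g'(\eta^*)\gamma^*|_1\le C\rho.$$

Condition (b) for $\tilde m$, followed by summation by parts, yields

$$G\le\sum_{i=1}^N\{D(t_i,\zeta_i)-D(t_{i-1},\zeta_i)\}\le2\rho+C\rho V.$$

This proves (I).

For (II), we first note that $\omega\ge c\epsilon$ and $\omega_0\ge c\epsilon$ always hold. For small $c$, the function $m_c+4c\epsilon z_1(1-z_1)$ belongs to $\mathcal M_\kappa$ and is within $\epsilon$ of a constant. Every member of $\mathcal S$ is monotone in $z_1$ at each age, and so is at distance at least $c\epsilon/2$ from this function.

Next apply the usual running-maximum reflection,

$$m(t|z)=\max_{s\le t}\{m^*(s|z)-(1-\kappa)(t-s)\}.\tag{7}$$

Then $0\le m-m^*\le A$. The function $m+(1-\kappa)t$ is the running maximum of a function with derivative $H-\kappa$, so its slopes lie in $[0,2-\kappa]$. If $c_0$ is small, then $m\in\mathcal M_\kappa$ and $\|m-m^*\|\le\epsilon$. Part (I) gives $\omega+\epsilon\ge c\min(G,1)$, and the claim follows because $\epsilon\le C\omega$. The argument for $\omega_0$ is the same, since $\mathcal S_0^+\subset\mathcal S^+$. □

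We will use Lemma 1 twice in the following form. Suppose that $H=1$ after time $\ell$, and that on $[0,\ell]\times\mathcal Z$ it is continuous and satisfies

$$c(z_1-t/\ell)^2-C\delta\le H(t,z)\le2,\qquad H(t,z)\le-c\delta\ \text{ when }z_1=t/\ell.\tag{8}$$

If $\kappa\le\delta$, then $\kappa-H\le C\delta$, and at fixed $z$ this difference is positive for a time at most $C\ell\delta^{1/2}$. Take a fine partition of $[0,\ell]$ and $\zeta_i=(t_i/\ell,0,\dots,0)$. Then

$$A\le C\delta^{3/2}\ell,\qquad G\ge c\delta\ell,\qquad V\le1.\tag{9}$$

*Proof of Theorem 1* For (I), let $\gamma$ be the constant slope of $\eta$. Let $z^*$ maximize $\gamma^Tz$ if $g$ is convex, and minimize it if $g$ is concave. Put

$$\tilde\eta(t,z)=\xi(t,z^*)+\gamma^T(z-z^*).$$

Then $\|\tilde\eta-\xi\|\le2\epsilon_1$. In either case, monotonicity of $f$ gives $f(\tilde\eta)\ge f\{\xi(t,z^*)\}$. Thus (6) implies (3) for $\tilde\eta$. The matching lower bound was obtained in the proof of Lemma 1.

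For (II), fix a small $b>0$ and put $\ell=b/\{f(x_0)+\delta\}$. Use the predictor $\eta^*=x_0+b(z_1-t/\ell)$ up to time $\ell$, and hold it constant in time afterward. For $t<\ell$,

$$H=g'(\eta^*)\{f(\eta^*)-f(x_0)-\delta\},$$

so Taylor's formula gives (8). Take $\delta$ to be a small multiple of $\epsilon^{2/3}$. Since $\ell\asymp1$, the result follows from (9) and Lemma 1. □

The remaining upper bounds need three auxiliary lemmas. For an integer $N\ge1$, put $\Delta=\tau/N$, $t_i=i\Delta$ and $x_i=\eta(t_i,\cdot)$. Given a slack $\sigma\ge0$, define functions on $\mathcal Z$ by

$$d_i=x_i-x_{i-1}+\Delta\{f(x_i)+\sigma\},\qquad1\le i\le N.$$

A *run* is a nonempty set of consecutive indices. Integrating (6) shows that, for every run $Q$ and every fixed $z$,

$$\sum_{i\in Q}d_i(z)\ge-2\epsilon_1+|Q|\Delta\{\sigma+\kappa f_0-C(\epsilon+\Delta)\}.\tag{10}$$

**Lemma 2** *(Interpolation) Suppose that affine functions $y_0,\dots,y_N$ satisfy $\|y_i\|\le\rho$, and that $d_i+y_i-y_{i-1}\ge0$ on $\mathcal Z$ for $1\le i\le N$. Then some continuous member of $\mathcal S^+$ is within $C(\rho+\sigma+\Delta+\epsilon)$ of $m$.*

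*Proof* Let $\bar\eta$ interpolate the $x_i+y_i$ linearly in time. On $[t_{i-1},t_i]$ we have $\|\bar\eta(t,\cdot)-x_i\|\le r$, where $r=\rho+2\epsilon_1+C\Delta$. Put

$$\varphi(t)=(r+\sigma/L)(e^{Lt}-1),\qquad\tilde\eta=\bar\eta+\varphi.$$

Then $\|\tilde\eta-\xi\|\le C(\rho+\sigma+\Delta+\epsilon)$. We may assume this is small enough that $\tilde\eta$ takes values in $J$. Since $\varphi'=L(\varphi+r)+\sigma$, on $(t_{i-1},t_i)$ we obtain

$$\partial_t\tilde\eta\ge-f(x_i)+L(\varphi+r)\ge-f(\tilde\eta).$$

Hence $g(\tilde\eta)$ is proper. □

The next lemma is a converse to the argument of Lemma 1. It rests on the duality between uniform bounds and total variation, which is familiar from taut-string methods (Mammen and van de Geer 1997).

**Lemma 3** *(Duality) Let $d_1,\dots,d_N$ be continuous convex functions on $\mathcal Z$, and let $\rho\ge0$. Suppose that*

$$\sum_{i\in Q}d_i(\zeta_i)\ge-\rho(1+V)$$

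*for every run $Q$ and every path $(\zeta_i)_{i\in Q}$ in $\mathcal Z$, where $V$ is the variation of the path. Then there are affine functions $y_0,\dots,y_N$ with $\|y_i\|\le2\rho$ such that $d_i+y_i-y_{i-1}\ge0$ on $\mathcal Z$ for $1\le i\le N$.*

*Proof* Let $\mu_1,\dots,\mu_N$ range over nonnegative measures on $\mathcal Z$ with combined mass one, and set $\mu_0=\mu_{N+1}=0$. The expression

$$\sum_{i=1}^N\int(d_i+y_i-y_{i-1})\,d\mu_i$$

is affine and continuous in each of $y$ and $\mu$. Both range over compact convex sets, with the weak topology for $\mu$. By the minimax theorem (Sion 1958), the maximum over $y$ and the minimum over $\mu$ can be interchanged. It therefore suffices to show, for every $\mu$, that

$$\sum_{i=1}^N\int d_i\,d\mu_i+2\rho\sum_{i=0}^N\nu_i\ge0,\tag{11}$$

where $\nu_i$ is the supremum of $\int y\,d(\mu_i-\mu_{i+1})$ over affine $y$ with $\|y\|\le1$.

Let $\alpha_i$ be the mass of $\mu_i$. Let $\zeta_i$ be its normalized mean, chosen arbitrarily in $\mathcal Z$ if $\alpha_i=0$. The test functions $\pm1$ and $\pm(z_j-\zeta_{i+1,j})$ give

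$$|\alpha_i-\alpha_{i+1}|\le\nu_i,\qquad\alpha_i|\zeta_i-\zeta_{i+1}|_\infty\le\nu_i.$$

By Jensen's inequality,

$$\sum_i\int d_i\,d\mu_i\ge\sum_i\alpha_id_i(\zeta_i)=\int_0^\infty\sum_{i:\alpha_i>u}d_i(\zeta_i)\,du.$$

Apply the hypothesis to each maximal run of $\{i:\alpha_i>u\}$. The number of these runs integrates to $\frac12\sum_i|\alpha_i-\alpha_{i+1}|$. Their total variation integrates to $\sum_i\min(\alpha_i,\alpha_{i+1})|\zeta_i-\zeta_{i+1}|_\infty$. The last display is thus at least $-\frac32\rho\sum_i\nu_i$, which proves (11). □

To pass from fixed covariates in (10) to moving ones, we express a path as an average of paths that rarely move. The first case below is standard randomized rounding with a common threshold.

**Lemma 4** *(Rounding) Let $(\zeta_i)_{i\in Q}$ be a path in $\mathcal Z$ with variation $V$, and let $k,p\ge1$ be integers. There are a random path $(Y_i)_{i\in Q}$ in $\mathcal Z$ and an event $B$ such that*

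$$EY_i=\zeta_i,\qquad|Y_i-\zeta_i|_\infty\le1/k,\qquad\Pr(B)\le2^{-p},$$

*and the number $R$ of maximal runs on which $Y$ is constant satisfies*

$$E(R\mathbf 1_{B^c})\le1+kV\min(q,p).$$

*Proof* If $q\le p$, let $B$ be empty. Take a single uniform variable $U$ on $[0,1)$ and put $Y_{ij}=\lfloor k\zeta_{ij}+U\rfloor/k$. This has the required mean and is within $1/k$ of $\zeta_{ij}$. The bound on $R$ follows from $\Pr(Y_i\ne Y_{i+1})\le kq|\zeta_i-\zeta_{i+1}|_\infty$.

Suppose that $p<q$. Let $v_i$ be the variation accumulated up to index $i$. For $0\le l\le p$, group the indices into cells of level $l$ according to the value of $\lfloor k2^lv_i\rfloor$. These cells are nested runs, and there are at most $1+k2^lV$ at level $l$. On each one, every coordinate of $\zeta$ oscillates by at most $2^{-l}/k$.

Proceeding from level zero, enclose the values of $\zeta$ on each cell in a cube of side $2^{-l}/k$. Choose it inside the cube of the parent cell, or inside $\mathcal Z$ when $l=0$. Write the cube for the cell containing $i$ as $o_{l,i}+2^{-l}k^{-1}\mathcal Z$. Nesting gives $o_{l,i}-o_{l-1,i}\in2^{-l}k^{-1}\mathcal Z$. Consequently the points

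$$Y_i^{(l)}=o_{0,i}+2^l(o_{l,i}-o_{l-1,i})\quad(1\le l\le p),\qquad Y_i^*=o_{0,i}+2^p(\zeta_i-o_{p,i})$$

all lie in the level-zero cube containing $\zeta_i$.

Choose the whole path $Y^{(l)}$ with probability $2^{-l}$. Choose $Y^*$ with the remaining probability $2^{-p}$, and call that event $B$. The mean telescopes to $\zeta_i$. Since $Y^{(l)}$ is constant on cells of level $l$,

$$E(R\mathbf 1_{B^c})\le\sum_{l=1}^p2^{-l}(1+k2^lV)\le1+kpV.\qquad\square$$

*Proof of Theorem 2* For (I), put $\tilde\eta(t,z)=(1-z)\xi(t,0)+z\xi(t,1)$. This predictor takes values in $I$ and is within $2\epsilon_1$ of $\xi$. By (6) and concavity,

$$\partial_t\tilde\eta\ge-(1-z)f\{\xi(t,0)\}-zf\{\xi(t,1)\}\ge-f(\tilde\eta).$$

The lower bound $\omega\ge c\epsilon$ has already been proved.

For (II), choose an interior point $x_0$ of $I$ with $f''(x_0)>0$. Fix a small $b>0$ such that $I_1=[x_0-3b,x_0+3b]$ is interior to $I$ and $f''>0$ on $I_1$. Let $0<\delta\le1$, and write

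$$\eta^*(t,z)=\gamma_0(t)+\gamma_1(t)z_1,\qquad\chi(t)=\gamma_0(t)+\gamma_1(t)t/\ell.$$

Starting from $(\gamma_0,\gamma_1)=(x_0,b)$, solve

$$\partial_t\eta^*=-f(\chi)-f'(\chi)\gamma_1(t)(z_1-t/\ell)-\delta,\qquad0\le t\le\ell,$$

and hold the coefficients constant after $\ell$.

Both sides are affine in $z_1$, so this is a system of two ordinary differential equations. On the region $|\gamma_0-x_0|\le b$, $|\gamma_1-b|\le b/2$, its right side is bounded and Lipschitz in the coefficients, uniformly in $\delta$ and $\ell$. For $\ell$ below a fixed constant, the solution therefore exists and stays in this region. Taylor's formula gives, for some $\bar x\in I_1$,

$$H=g'(\eta^*)\{f(\eta^*)+\partial_t\eta^*\}=g'(\eta^*)\{\tfrac12f''(\bar x)\gamma_1(t)^2(z_1-t/\ell)^2-\delta\}.$$

Thus (8) holds when $b$ is small. Choose

$$\delta=\max(\kappa,\epsilon^{2/3}),\qquad\ell=c_1\epsilon\delta^{-3/2}\le c_1,$$

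with $c_1$ small. By (9), $A\le c_0\epsilon$ and $G\ge c\epsilon\delta^{-1/2}=c\psi(\epsilon,\kappa)$. Lemma 1 proves (II).

For (III), take $N=\lceil1/\epsilon\rceil$, so that $\Delta\asymp\epsilon$. The functions $d_i$ are convex. Given a path $\zeta$ on a run $Q$, construct $Y$ by Lemma 4. Since $EY_i=\zeta_i$ and $|x_i(Y_i)-x_i(\zeta_i)|\le|I|/k$, Taylor's formula gives

$$Ed_i(Y_i)\le d_i(\zeta_i)+\frac{\Delta M|I|^2}{2k^2}.$$

Apply (10) to each of the $R$ runs on which $Y$ is constant. On the event $B$, use $\epsilon_1R\le\epsilon_1|Q|\le C|Q|\Delta$. Taking expectations, we find for a constant $C_1$ that

$$\sum_{i\in Q}d_i(\zeta_i)\ge-2\epsilon_1\{1+kV\min(q,p)\}+|Q|\Delta\{\sigma+\kappa f_0-C_1(\epsilon+2^{-p}+Mk^{-2})\}.$$

Take the least $\sigma\ge0$ that makes the last term nonnegative. Lemma 3 then applies with $\rho=2\epsilon_1k\min(q,p)$.

Let $p$ be the least positive integer with $C_12^{-p}\le\epsilon+\kappa f_0/2$. Then $\min(q,p)\le C\Lambda$, and Lemma 2 yields

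$$\omega(\epsilon,\kappa)\le C\{k\Lambda\epsilon+(C_1Mk^{-2}-\kappa f_0/2)_+\}\quad\text{for every integer }k\ge1.\tag{12}$$

Note that $\Lambda\epsilon\le1$. The choice $k=\lceil(\Lambda\epsilon)^{-1/3}\rceil$ gives the bound $C(\Lambda\epsilon)^{2/3}$. If $\kappa>0$, some $k\le C\kappa^{-1/2}$ removes the second term and gives $C\Lambda\epsilon\kappa^{-1/2}$. This proves (III).

For (IV), take $N=\lceil\epsilon^{-1/2}\rceil$ and let $\sigma$ be a large multiple of $\epsilon^{1/2}$. Inequality (10), applied to single indices, gives $d_i\ge0$. Now use Lemma 2 with $y_i=0$. □

*Proof of Theorem 3* Here $f=1$ and $M=0$, so (12) with $k=1$ is the upper bound.

For the lower bound, use the example of Sect. 5.2 with $\theta=c_2\epsilon$. Let $p\le q$ be the largest positive integer with $p2^p\max(\epsilon,\kappa)\le2$. The value $p=1$ qualifies, and maximality gives $p\ge c\Lambda$. Moreover, $\ell\le2c_2$ and $\kappa\ell\le2\theta$. For small $c_2$, we have $\ell\le\tau$, and $m^*$ stays in a fixed compact interval interior to $I$. By (5), $A\le3\theta\le c_0\epsilon$ and $G=p\theta\le1$. Lemma 1 now gives $\omega\ge c\Lambda\epsilon$. □

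*Proof of Theorem 4* Every $m\in\mathcal M_\kappa$ arises from a lifetime satisfying (A2). Use the hazard (1) up to $\tau$, and give survivors a remaining lifetime that is uniform on $[0,2m(\tau|z)]$. The identity $\partial_t(mS)=-S$ confirms that the MRL function is $m$. In particular,

$$\mathcal R_n(\mathcal S^+)\ge\omega(\epsilon,\kappa).\tag{13}$$

We next give two lower bounds that apply to all estimators. If two sample distributions are within total variation distance $1/2$, then the larger of the two risks is at least one quarter of the distance between their targets.

First, let $T$ be independent of $Z$, with hazard $1/\vartheta$ on $[0,\tau]$. Given $T>\tau$, let $(T-\tau)/(2m_c)$ have density $1+6(\vartheta/m_c-1)(u-1/2)$ on $[0,1]$. The MRL function then equals $\vartheta$ on $[0,\tau]$. For $\vartheta=m_c$ and $\vartheta=m_c+cn^{-1/2}$, the ratio of the lifetime densities is uniformly $1+O(cn^{-1/2})$. The chi-squared divergence per observation is therefore $O(c^2/n)$, and censoring cannot increase it. Taking $c$ small gives a lower bound of order $n^{-1/2}$.

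Second, compare $m_c$ with $m_c+c\epsilon\mathbf 1(z\in B)$, where $B$ is an interval with $0<\Pr(Z\in B)\le1/(2n)$. Use the same conditional distribution outside $B$. This gives a lower bound of order $\epsilon$. Together with (13) and Theorem 2, these bounds establish all the asserted lower bounds.

For the upper bounds, we first construct an estimator in $\mathcal S$. Put $B_1=[0,1/3]$ and $B_2=[2/3,1]$. Let $m_r$ be the MRL function of $T$ given $Z\in B_r$. Let $\hat S_r$ be the Kaplan–Meier estimator in that stratum, taken to be one if the stratum is empty. By (1), $S(t|z)\ge s_0=\exp\{-K\tau/\min g(I)\}$ for $t\le\tau$. Define

$$\hat m_r(t)=\frac{\int_t^{\tau^*}\hat S_r(u)\,du}{\max\{\hat S_r(t),s_0\}}.$$

Bitouzé et al (1999) proved that a Kaplan–Meier estimator based on $n$ observations with independent censoring satisfies

$$\Pr\Big\{n^{1/2}\sup_t\Pr(W>t)|\hat S(t)-S(t)|>u\Big\}\le2.5\exp(-2u^2+C_*u),\qquad u>0,$$

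for an absolute constant $C_*$. Apply this conditionally on the stratum size, which is binomial with mean at least $cn$. It gives $E\sup_{t\le\tau}|\hat m_r(t)-m_r(t)|\le Cn^{-1/2}$.

For $t\le\tau$ and affine $x:[0,1]\to I$, put

$$\hat U_r(t,x)=\frac1n\sum_{i=1}^n\mathbf 1(Z_i\in B_r,X_i>t)\,[\hat m_r(t)-g\{x(Z_i)\}].$$

With $m_r$ in place of $\hat m_r$, this average has expectation

$$U_r(t,x)=\Pr(W>t)\int_{B_r}S(t|z)[m(t|z)-g\{x(z)\}]\,P_Z(dz).$$

The indicators, and their products with $g\{x(\cdot)\}$, form bounded classes with polynomial $L_2$ bracketing numbers. For such classes the expected uniform deviation of an average is $O(n^{-1/2})$ (van der Vaart and Wellner 1996, Theorem 2.14.2). Hence

$$\Xi=\max_r\sup_{t,x}|\hat U_r(t,x)-U_r(t,x)|\quad\text{satisfies}\quad E\Xi\le Cn^{-1/2}.$$

At each $t_i=i\tau/n$, let $\hat x_i$ minimize $\max_r|\hat U_r(t_i,x)|$ over a finite $1/n$-net of the affine maps into $I$. With $x_i=\eta(t_i,\cdot)$, we have $|U_r(t_i,x_i)|\le C\epsilon$. Comparison with a net point near $x_i$ therefore gives

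$$\max_r|U_r(t_i,\hat x_i)-U_r(t_i,x_i)|\le C(\epsilon+\Xi+1/n).$$

An affine function of supremum norm $\rho$ on $[0,1]$ has constant sign and absolute value at least $\rho/3$ on one of $B_1$ and $B_2$. The left side is thus at least $c\|\hat x_i-x_i\|$. Interpolating the $\hat x_i$ linearly in time and applying $g$ gives a continuous $\hat m\in\mathcal S$ with

$$E\|\hat m-m\|\le C(n^{-1/2}+\epsilon).$$

The function $\max_{s\le t}\{\hat m(s|z)-(t-s)\}$ is proper. Since $m$ satisfies (b), it is no farther from $m$ than $\hat m$ is. This proves the bound for $\mathcal R_n(\mathcal F)$.

Finally, enumerate a countable dense subset of the continuous members of $\mathcal S^+$. Select the first element whose distance to $\hat m$ is within $1/n$ of the infimum. Its error is at most $2\|\hat m-m\|+1/n$ plus the distance from $m$ to the continuous members of $\mathcal S^+$. The constructions for parts (I) and (III) of Theorem 2, with $\Lambda=1$, bound this last distance as required. □

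## References

Bitouzé D, Laurent B, Massart P (1999) A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Ann Inst H Poincaré Probab Stat 35:735–763

Chen YQ, Cheng S (2005) Semiparametric regression analysis of mean residual life with censored survival data. Biometrika 92:19–29

Chen YQ, Cheng S (2006) Linear life expectancy regression with censored data. Biometrika 93:303–313

Chernozhukov V, Fernández-Val I, Galichon A (2009) Improving point and interval estimators of monotone functions by rearrangement. Biometrika 96:559–575

Das S, Nanda AK (2017) Some ageing properties of dynamic additive mean residual life model. arXiv:1705.10238

Hall WJ, Wellner JA (1981) Mean residual life. In: Csörgő M, Dawson DA, Rao JNK, Saleh AKME (eds) Statistics and related topics. North-Holland, Amsterdam, pp 169–184

Kochar SC, Mukerjee H, Samaniego FJ (2000) Estimation of a monotone mean residual life. Ann Stat 28:905–921

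Lorentz GG, Zeller KL (1969) Degree of approximation by monotone polynomials II. J Approx Theory 2:265–269

Lu C, Goeman J, Putter H (2023) Maximum likelihood estimation in the additive hazards model. Biometrics 79:1646–1656

Mammen E, van de Geer S (1997) Locally adaptive regression splines. Ann Stat 25:387–413

McLain AC, Ghosh SK (2011) Nonparametric estimation of the conditional mean residual life function with censored data. Lifetime Data Anal 17:514–532

Oakes D, Dasu T (1990) A note on residual life. Biometrika 77:409–410

Sion M (1958) On general minimax theorems. Pac J Math 8:171–176

Sun L, Song X, Zhang Z (2012) Mean residual life models with time-dependent coefficients under right censoring. Biometrika 99:185–197

Sun L, Zhang Z (2009) A class of transformed mean residual life models with censored survival data. J Am Stat Assoc 104:803–815

van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York
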